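\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\bA}{\mathbf A}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}

\begin{document}
\title{Pairwise Secret Key Agreement with Limited Public Rates:
Exact Region for Abelian Group Sources and
Approximate Region for Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three users observe correlated memoryless sources and broadcast at limited rates. Every two of them want a key that the third cannot learn. We give an inner bound on the key capacity region under strong secrecy, and an outer bound that depends on the public rates and allows interaction. The outer bound shows that the region of Salimi and Papadimitratos is not achievable as stated. The inner bound contains a corrected form of that region and, on an example, doubles the sum rate of the uncorrected one. Our bounds coincide at all public rates when the observations are homomorphic images of a uniform element of a finite abelian group. For every nondegenerate Gaussian source with at most $d$ coordinates per user and public rates of at least $d$ bits, they determine the region within $6.5d$ bits per key, whatever the covariance. A smaller minimum public rate $R_0>0$ adds $d\log(d/R_0)$ to this gap. A non-Gaussian density adds five times its divergence from the Gaussian with the same mean and covariance. We apply the result to keys derived from measured distances and angles.
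\end{abstract}

\section{Introduction}
Maurer \cite{Maurer} and Ahlswede and Csisz\'ar \cite{AC} showed how public discussion turns correlated observations into a secret key. Csisz\'ar and Narayan added rate limits and a helper \cite{CN00}, and later treated many terminals \cite{CN04}. When several keys are wanted at once, a message that helps one key may expose another. Ye and Narayan \cite{YN} studied three terminals and two keys, each hidden from the terminal that does not hold it. For unlimited discussion, they found the capacity region when the two terminals holding one key each are independent given a common function. One-way versions were bounded in \cite{SSA}, and continuous sources with a helper in \cite{Zhou}, also without rate limits.

In the \emph{pairwise} problem all three pairs generate keys. Salimi, Skoglund, Salmasizadeh and Aref \cite{SSSA} gave an inner bound for unlimited discussion and the outer bound $R_{ij}\le I(X_i;X_j|X_m)$, which meet in special cases. A channel version is studied in \cite{SBGSP}. The work closest to ours is that of Salimi and Papadimitratos \cite{SP}, whose main theorem is an inner bound under limited public rates. They keep the outer bound of \cite{SSSA}, which reflects neither the public rates nor the competition between the keys. We know of no later result that controls the gap between these bounds.

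We first give an inner bound with strong secrecy and a rate-dependent outer bound (Theorems \ref{th:in} and \ref{th:out}). The outer bound shows that \cite[Theorem 1]{SP} needs a correction, and the inner bound strictly improves the corrected statement. We then show that, for two large classes of sources, one polytope describes the capacity region. Besides the public rates, it depends only on the three conditional mutual informations and one further number $\tau$. The description is exact for finite abelian group sources (Theorem \ref{th:group}). For nondegenerate Gaussian sources with at most $d$ coordinates per user and public rates of at least $d$ bits, it is accurate to $6.5d$ bits per key (Theorem \ref{th:gap}). That theorem also covers smaller positive rates and non-Gaussian densities, with explicit extra terms.

Several tools come from earlier work. Public layers and correlated descriptions appear, without rate limits, in \cite{AC,SSA}, and the cost of the correlation is that of Marton coding \cite{Marton}. The converse uses the auxiliary receiver of Gohari and Anantharam \cite{GA} and the monotonicity of total correlation \cite{CMS}. Our treatment of groups follows Dedekind's analysis of three subgroups \cite{Dedekind}. Reducing observations modulo a common lattice goes back to K\"orner and Marton \cite{KM} and, for Gaussian sources, to Krithivasan and Pradhan \cite{KP}. The main new step is to choose the lattice and the auxiliary receiver so that both are governed by the same $\tau$.

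Section II sets up the model and Section III states the results. Section IV treats location-derived keys, Section V gives numerical examples, and Section VI concludes. The proofs are in the appendices.

\section{Preliminaries}
Throughout, $(i,j,m)$ is an arbitrary ordering of $\{1,2,3\}$ and logarithms are to base two. The source $X=(X_1,X_2,X_3)$ has finite or Euclidean alphabets, and $I(X_1;X_2)+I(X_1,X_2;X_3)<\infty$.

User $i$ holds $Y_i=(X_i^n,\Omega_i)$, where $X^n$ is i.i.d.\ and $\Omega_i$ is independent private randomness. It broadcasts a discrete message $F_i=f_i(Y_i)$. Let $F=(F_1,F_2,F_3)$. For $i<j$, user $i$ computes $K_{ij}$ from $(Y_i,F)$ and user $j$ computes $\hat K_{ij}$ from $(Y_j,F)$. As usual, the key alphabets have at most $2^{cn}$ elements for some fixed $c$.

\begin{defi}
A nonnegative triple $(R_{12},R_{13},R_{23})$ is achievable at public rates $(R_1,R_2,R_3)$ if, for each $\varepsilon>0$ and all large $n$, some protocol satisfies, for all users and pairs,
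\begin{align}
&H(K_{ij})\ge n(R_{ij}-\varepsilon), &&\Pr\{K_{ij}\ne\hat K_{ij}\}<\varepsilon,\\
&I(K_{ij};F,Y_m)<\varepsilon, &&H(F_i)\le n(R_i+\varepsilon).
\end{align}
\end{defi}

This is the model of \cite{SP}, with the private randomness made explicit. All our codes are deterministic. When the $R_i$ are positive, the slack in the last condition can be removed by leaving a small fraction of the samples unused.

\begin{defi}
The capacity region $\cC$ is the set of achievable triples. The region $\cC_{\rm int}\supseteq\cC$ is defined in the same way for interactive protocols. There the users speak in turn for any finite number of rounds, each message may depend on the earlier ones, and $F_i$ collects the messages of user $i$.
\end{defi}

We write $R_{ji}=R_{ij}$ and $c_{ij}=I(X_i;X_j|X_m)$. For real $\tau$, let $\cP(\tau)$ be the set of nonnegative triples satisfying, for all orderings,
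\begin{equation}\label{eq:P}
\begin{aligned}
R_{ij}&\le\min\{c_{ij},\ c_{ij}-\tau+R_m\},\\
R_{ij}+R_{im}&\le c_{ij}+c_{im}-\tau,\\
R_{12}+R_{13}+R_{23}&\le c_{12}+c_{13}+c_{23}-2\tau .
\end{aligned}
\end{equation}
For a point of $\cP(\tau)$, the numbers $u_m=[R_{ij}-c_{ij}+\tau]^+$ satisfy
\begin{equation}\label{eq:u}
R_{ij}\le c_{ij}-\tau+u_m,\qquad 0\le u_m\le R_m,\qquad u_1+u_2+u_3\le[\tau]^+ .
\end{equation}
Thus each pair has $c_{ij}-\tau$ bits of its own, and the three pairs compete for $\tau$ further bits. Each such bit given to a pair costs the third user one public bit.

\section{Main Results}
\subsection{Inner bound}
Consider finite-valued random variables with joint law
\[
p(x_1,x_2,x_3)\,p(u_1,s_{12},s_{13}|x_1)\,p(u_2,s_{21},s_{23}|x_2)\,p(u_3,s_{31},s_{32}|x_3),
\]
and put $U=(U_1,U_2,U_3)$. For a set $\cT$ of ordered pairs, $S_\cT$ denotes the corresponding variables and $S_{\cT^c}$ the rest of the six. We write $b(\cT)=\sum_{a\in\cT}b_a$.

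\begin{theorem}\label{th:in}
Suppose that the numbers $\rho_i$ and $b_{ij}$ satisfy, for all orderings,
\begin{align}
&\rho_i\ge I(U_i;X|X_j,U_m),\qquad \rho_i+\rho_m\ge I(U_i,U_m;X|X_j),\label{eq:rho}\\
&b_{ij}\ge I(S_{ij};X|X_j,U,S_{mj}),\qquad b_{ij}+b_{mj}\ge I(S_{ij},S_{mj};X|X_j,U),\label{eq:b}\\
&R_i\ge\rho_i+b_{ij}+b_{im}+I(S_{ij};S_{im}|X_i,U_i),\label{eq:pub}\\
&0\le R_{ij}\le\max_{\cT\subseteq\{ij,ji\}}\big\{I(S_\cT;X|U)-I(S_\cT;X_m,S_{\cT^c}|U)-b(\cT)\big\}.\label{eq:key}
\end{align}
Then $(R_{12},R_{13},R_{23})$ is achievable at $(R_1,R_2,R_3)$. The same holds throughout the closed convex hull of these six-tuples.
\end{theorem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

Both other users decode $U_i$, so one transmission can serve several keys. Only user $j$ must decode $S_{ij}$. The key of the pair is a hash of $S_\cT$.

To compare with \cite{SP}, let $U$ be constant and let $S_{ij},S_{im}$ be independent given $X_i$. The quantities used there can be written as
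\begin{align*}
\mathbf r_{ij}&=[I(S_{ij};X_j,S_{mj})-I(S_{ij};X_m,S_{im},S_{jm})]^+, & w_{ij}&=I(S_{ij};X_i|X_j,S_{mj}),\\
\mathbf I_{ij}&=I(S_{ij};S_{ji}|X_m,S_{im},S_{jm}), & \mathbf I_j&=I(S_{ij};S_{mj}|X_j).
\end{align*}

\begin{col}\label{col:SP}
For such variables, a nonnegative triple is achievable if there are six numbers $\alpha_{ij}\ge0$, with $\alpha_{ij}+\alpha_{mj}=\mathbf I_j$, such that
\begin{align}
R_{ij}&\le\mathbf r_{ij}+\mathbf r_{ji}-\mathbf I_{ij}-\alpha_{ij}-\alpha_{ji},\label{eq:SP1}\\
R_i&\ge w_{ij}+w_{im}+\alpha_{ij}+\alpha_{im}.\label{eq:SP2}
\end{align}
\end{col}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\begin{rem}
Eliminating the $\alpha_{ij}$ from \eqref{eq:SP1} alone gives the key inequalities (9) of \cite{SP}. Eliminating them from \eqref{eq:SP2} alone gives the public rate inequalities (10)--(16) there. Theorem 1 of \cite{SP} therefore allows different $\alpha_{ij}$ in the two systems, although a code must use the same ones in both. Section V-A shows that this admits unachievable points. Corollary \ref{col:SP} is the corrected statement, and it agrees with \cite{SP} when the public rates are unlimited. It also gives vanishing leakage, whereas the proof in \cite{SP} bounds the leakage per sample. Section V-B shows that Theorem \ref{th:in} reaches points outside even the uncorrected region.
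\end{rem}

\subsection{Outer bound}
\begin{theorem}\label{th:out}
Let $J$ be jointly distributed with $X$, with $I(X;J)<\infty$. Put $\delta_m=I(X;J|X_m)$ and $\tilde R_{ij}=R_{ij}-\delta_m$. Every triple in $\cC_{\rm int}$ satisfies $R_{ij}\le c_{ij}$ and
\begin{align}
\tilde R_{ij}&\le I(X_i;X_j|J)+R_m,\label{eq:o1}\\
\tilde R_{ij}+\tilde R_{im}&\le I(X_i;X_j,X_m|J),\label{eq:o2}\\
\tilde R_{12}+\tilde R_{13}+\tilde R_{23}&\le I(X_i;X_j|J)+I(X_i,X_j;X_m|J).\label{eq:o3}
\end{align}
\end{theorem}

\begin{col}\label{col:P}
Suppose that for each user $i$ there is a $J$ with $I(X;J)<\infty$, forming a Markov chain $J-X_i-(X_j,X_m)$, such that
\begin{equation}\label{eq:tauJ}
\tau(J):=c_{ij}-I(X_i;X_j|J)-I(X_i;J|X_m)\ge\tau .
\end{equation}
Then $\cC_{\rm int}\subseteq\cP(\tau)$. The value of $\tau(J)$ is unchanged when $j$ and $m$ are exchanged.
\end{col}
\begin{IEEEproof}Both statements are proved in Appendix B.\end{IEEEproof}

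\subsection{Exact region for abelian group sources}
In an \emph{abelian group source}, $Z$ is uniform on a finite abelian group and $X_i=Z\bmod N_i$ for subgroups $N_1,N_2,N_3$. Every finite linear source is of this form. All three users know $G=Z\bmod(N_1+N_2+N_3)$.

\begin{theorem}\label{th:group}
For every abelian group source and all $R_1,R_2,R_3\ge0$,
\[
\cC=\cC_{\rm int}=\cP(\tau),\qquad \tau=I(X_1;X_2|X_3)-I(X_1;X_2|G).
\]
The inner bound of Theorem \ref{th:in} attains this region.
\end{theorem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\subsection{Approximate region for continuous sources}
Let $X_i\in\mathbb R^{d_i}$ and $d=\max_id_i$, and let $X$ have a positive definite covariance matrix $\Sigma$. Let $\Delta$ be the relative entropy of the law of $X$ from the Gaussian law with the same mean and covariance. Put $\Theta=\Sigma^{-1}$, and let $\Theta_0$ be its block diagonal part, with blocks of sizes $d_1,d_2,d_3$. The eigenvalues $\lambda_l$ of $\Theta_0^{-1}\Theta$ lie in $(0,3)$. Define
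\begin{equation}\label{eq:tau}
\tau=\frac12\sum_l\Big[\log\frac1{3-\lambda_l}\Big]^+ .
\end{equation}

\begin{theorem}\label{th:gap}
Assume $\Delta<\infty$.
\begin{enumerate}
\item[(a)] At all public rates, $\cC_{\rm int}\subseteq\cP(\tau-2d-2\Delta)$.
\item[(b)] Suppose that $R_0=\min\{R_1,R_2,R_3,d\}$ is positive. If $0\le u_m\le R_m$ and $u_1+u_2+u_3\le\tau$, then $\cC$ contains the triple
\[
R_{ij}=\big[c_{ij}-\tau+u_m-4.5d-3\Delta-d\log(d/R_0)\big]^+ .
\]
\end{enumerate}
Hence, if $R_0>0$, then for each point $(R_{ij})$ of the outer bound in (a), the triple $([R_{ij}-\gamma]^+)$ is achievable, where
\begin{equation}\label{eq:gamma}
\gamma=6.5d+5\Delta+d\log(d/R_0).
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

For a Gaussian source with every $R_i\ge d$, the gap is $6.5d$. It also bounds what interaction can gain.

An eigenvalue near $3$ indicates a nearly exact linear relation that involves all three users. To exploit it, a helper cannot in general disclose its whole term in the relation, because that term may also carry the helper's own keys. Our helper discloses the term modulo a lattice. The residue is nearly independent of the helper's keys, yet it lets the other two users agree on about $\tau$ more bits.

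\begin{rem}
For log-concave densities on $\mathbb R^N$, $\Delta\le CN$ with a universal $C$. This is the entropic form \cite{BM} of the slicing theorem of Klartag and Lehec \cite{KL}. So $\gamma=O(d)$ for all log-concave sources when every $R_i\ge d$. The sharp bound $\Delta\le\frac N2\log(2\pi/e)$ stated in the preprint \cite{OAI} would give $\gamma\le16d$.
\end{rem}

\section{An Application to Location-Derived Keys}
We use the location model of \cite{SP}. In each time slot, the users' positions are independent standard Gaussian points in the plane. Let $D_{ij}$ be the distances between them and $\phi_i$ the angle of their triangle at user $i$. User $i$ observes
\[
X_i=(D_{ij}+N_{ij},\ D_{im}+N_{im},\ \phi_i+N_i).
\]
The nine noises are centered Gaussian variables, independent of each other and of the positions. The distance noises have fixed positive variances, and the angle noises have variance $\sigma^2$. Theorem \ref{th:gap} applies to this model without linearization.

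\begin{theorem}\label{th:loc}
There is a constant $\kappa$, depending only on the distance noise variances, such that the following holds for all $\sigma\in(0,1]$ and $R_1,R_2,R_3\ge3$. Every triple in $\cC_{\rm int}$ satisfies
\[
R_{ij}\le R_m+\kappa,\qquad R_{12}+R_{13}+R_{23}\le\log(1/\sigma)+\kappa .
\]
Conversely, if a nonnegative triple satisfies these inequalities with $\kappa$ replaced by $0$, then $([R_{ij}-\kappa]^+)\in\cC$.
\end{theorem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

The growth in $\log(1/\sigma)$ comes from the relation $\phi_1+\phi_2+\phi_3=\pi$. The rates in \cite[Theorem 2]{SP} use only distances as key material and stay bounded as $\sigma\to0$. So does the outer bound in \cite[Corollary 1]{SP}, which therefore fails for small $\sigma$. The first step of its proof omits the angles measured by the two key holders.

\section{Numerical Results}
\subsection{An unachievable point in the earlier region}
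Let $A,B,C$ be independent uniform bits, and let
\[
X_1=(A,C),\qquad X_2=A\oplus B,\qquad X_3=(B,C).
\]
Take $S_{12}=A$, $S_{32}=B$, $S_{13}=C$, and the other variables constant. Then $\mathbf r_{12}=\mathbf r_{32}=\mathbf r_{13}=\mathbf I_2=1$, and all the other quantities $\mathbf r$, $\mathbf I$ and $w$ vanish. The public rate conditions of \cite{SP} reduce to $R_1+R_3\ge1$.

At $(R_1,R_2,R_3)=(1,0.1,0.1)$, the region of \cite[Theorem 1]{SP} thus contains $(R_{12},R_{13},R_{23})=(0.9,0.1,0.1)$. However, $X_1$ and $X_2$ are independent, so \eqref{eq:o1} with constant $J$ gives $R_{12}\le0.1$. Here \eqref{eq:SP1} requires $\alpha_{32}\ge0.9$, while \eqref{eq:SP2} requires $\alpha_{32}\le0.1$.

\subsection{A gain by a factor of two}
Let $A,B,C,E,E'$ be independent uniform bits, and let
\[
X_1=(A,B,C),\qquad X_2=(E,A\oplus EC),\qquad X_3=(E',B\oplus E'C).
\]
Take $(R_1,R_2,R_3)=(1,0,0)$. With $U_1=C$, $S_{12}=A$ and $S_{13}=B$, Theorem \ref{th:in} achieves $(1,1,0)=(c_{12},c_{13},c_{23})$. It therefore gives the whole capacity region.

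Now consider any variables allowed by \cite[Theorem 1]{SP}. For $S\in\{S_{21},S_{23}\}$, the condition $w_{21}+w_{23}\le R_2=0$ implies $I(S;X_2|X_1,X_3)=0$. Any two values $(0,a)$ and $(1,a')$ of $X_2$ are compatible with a common value of $(X_1,X_3)$. Hence $p(s|x_2)$ does not depend on $x_2$. The same holds at user 3, so only $\mathbf r_{12}$ and $\mathbf r_{13}$ can be positive. Since $A$ and $A\oplus C$ are independent,
\[
I(S_{12};X_2)=\tfrac12I(S_{12};A)+\tfrac12I(S_{12};A\oplus C)\le\tfrac12I(S_{12};X_1).
\]
It follows that $\mathbf r_{12}\le I(S_{12};X_2)\le I(S_{12};X_1|X_2)=w_{12}$, and likewise $\mathbf r_{13}\le w_{13}$. The sum rate in the region of \cite{SP} is thus at most $R_1=1$, while the sum capacity is $2$.

\subsection{A Gaussian source}
Let $X_1=G+A$, $X_2=G+N$ and $X_3=G-A$, where $G,A,N$ are independent Gaussians with variances $P^2,P,1$. Let the public rates be unlimited. With $g=P^2/(P^2+1)$,
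\[
c_{12}=c_{23}=\frac12\log\Big(1+\frac{P^2}{P+1}\Big),\qquad c_{13}=\frac12\log\frac{(P+g)^2}{4Pg}.
\]
Taking $U_3$ and $S_{12}$ to be fine quantizations of $X_3$ and $X_1$ achieves the sum rate $c_{12}$. The variable $J$ of Appendix D, for $i=2$, has $\tau(J)\ge c_{12}-1$ by \eqref{eq:tauJlow}. Then \eqref{eq:sumJ} bounds the sum rate by $c_{13}+2$. The resulting gap is about one bit, well below the general guarantee.
\begin{center}
\begin{tabular}{c|ccc}
$P$ & achievable sum rate & new upper bound & upper bound of \cite{SSSA,SP}\\\hline
$2^{10}$ & 5.0 & 6.0 & 14.0\\
$2^{20}$ & 10.0 & 11.0 & 29.0\\
$2^{40}$ & 20.0 & 21.0 & 59.0
\end{tabular}
\end{center}

\section{Conclusion}
We corrected and enlarged the known inner bound for pairwise key agreement with limited public rates, and gave a rate-dependent converse. The bounds meet for abelian group sources. For nondegenerate Gaussian sources at positive public rates, the gap between them has a bound that does not depend on the covariance. We have not determined the region for general finite sources or the exact Gaussian region, and the constants in \eqref{eq:gamma} are not optimized.

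\section*{Appendix A}
\subsection*{Proof of Theorem \ref{th:in}}
We use the conditional strong functional representation lemma of Li and El Gamal \cite{LEG}. Let $B$ and $C$ be finite-valued and let $A$ take values in a Polish space. Then $B$ can be generated, with its given conditional law, as a function of $(A,C)$ and a seed $W$ independent of $(A,C)$, in such a way that
\[
H(B|C,W)\le I(A;B|C)+\log(I(A;B|C)+1)+4 .
\]

\emph{Descriptions.} Bold letters denote blocks of length $\ell$. For user $i$, order the other users as $j<m$. With a fresh seed each time, generate $\bU_i$ from $\bX_i$, then $\bS_{ij}$ from $\bX_i$ given $\bU_i$, and then $\bS_{im}$ from $(\bX_i,\bS_{ij})$ given $\bU_i$. The nine seeds $W_a$ are independent of each other and of $\bX$. Let $W$ denote all of them. The blocks $(\bX,\bU,\bS)$ have exactly the prescribed i.i.d.\ law.

Write $A_a$ for the description with index $a$, which is either some $U_i$ or some $S_{ij}$. Put
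\[
e_i=H(U_i|X_i),\qquad e_{ij}=H(S_{ij}|X_i,U_i),\qquad e_{im}=H(S_{im}|X_i,U_i,S_{ij}).
\]
For each index $a$ of user $i$, the lemma gives
\begin{equation}\label{eq:seed1}
I(W_a;\bA_a,\bU_i)\ge\ell e_a-o(\ell).
\end{equation}
On the other hand,
\begin{equation}\label{eq:seed2}
I(W;\bX,\bU,\bS)\le H(\bU,\bS|\bX)=\ell\sum_ae_a .
\end{equation}
For the two pair indices $a$ of user $i$, put $\theta_a=H(S_a|X_i,U_i)-e_a\ge0$. These two numbers add up to $I(S_{ij};S_{im}|X_i,U_i)$. From here on the ordering $(i,j,m)$ is again arbitrary. Because the seeds are independent, $I(W_\cT;\cdot)\ge\sum_{a\in\cT}I(W_a;\cdot)$ for every index set $\cT$.

\emph{Entropies at the decoders.} Let $(\cT,Y)$ be one of
\[
(\{i\},(X_j,U_m)),\quad(\{i,m\},X_j),\quad(\{ij\},(X_j,U,S_{mj})),\quad(\{ij,mj\},(X_j,U)).
\]
In each case $\bY$ is independent of $W_\cT$. Hence \eqref{eq:seed1} gives
\begin{equation}\label{eq:dec}
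H(\bA_\cT|\bY,W)\le H(\bA_\cT|\bY)-I(W_\cT;\bA_\cT,\bY)\le\ell\big(H(A_\cT|Y)-e(\cT)\big)+o(\ell).
\end{equation}
By \eqref{eq:rho}, the coefficient of $\ell$ is at most $\rho(\cT)$ in the first two cases. By \eqref{eq:b}, it is at most $b(\cT)+\theta(\cT)$ in the last two.

\emph{Entropy at the third user.} Let $\cT\subseteq\{ij,ji\}$ attain the maximum in \eqref{eq:key}, and now let $Y=(X_m,U,S_{\cT^c})$. Apply \eqref{eq:seed1} to every index outside $\cT$ and use \eqref{eq:seed2}. This gives
\[
I(W;\bS_\cT|\bY)=I(W;\bS_\cT,\bY)-I(W;\bY)\le\ell e(\cT)+o(\ell).
\]
The members of $\cT$ belong to different users, so $H(S_\cT|X,U)=e(\cT)+\theta(\cT)$. Therefore
\begin{equation}\label{eq:sec}
H(\bS_\cT|\bY,W)\ge\ell\big(H(S_\cT|Y)-e(\cT)\big)-o(\ell)\ge\ell\big(R_{ij}+b(\cT)+\theta(\cT)\big)-o(\ell).
\end{equation}

\emph{Binning and hashing.} Fix $\varepsilon>0$, and fix $\ell$ so that the error terms in \eqref{eq:dec} and \eqref{eq:sec} are less than $\ell\varepsilon$. Repeat the construction independently on $N$ blocks, with the seeds known to everyone.

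User $i$ broadcasts random bin indices of its three description sequences. The rates per block are $\ell(\rho_i+\varepsilon)$ for $\bU_i$ and $\ell(b_a+\theta_a+\varepsilon)$ for $\bS_a$. By \eqref{eq:pub}, its total rate is at most $R_i+3\varepsilon$ per sample. By \eqref{eq:dec} and the Slepian--Wolf theorem \cite{SW}, user $j$ can decode first the sequences $\bU_i,\bU_m$ and then the sequences $\bS_{ij},\bS_{mj}$.

Users $i$ and $j$ now both know the sequence $\bS_\cT$. They apply a random hash of rate $\ell[R_{ij}-4\varepsilon]^+$ per block. Everything that user $m$ sees is a function of the sequence $(\bY,W)$ and the bin indices of $\bS_\cT$. These indices have rate at most $\ell(b(\cT)+\theta(\cT)+2\varepsilon)$. By \eqref{eq:sec} and the leftover hash lemma \cite{BBCM}, the hash is close in total variation to a uniform variable independent of the view of user $m$.

The decoding error probabilities and these distances decay exponentially in $N$. Indeed, for a finite-valued $B$ and arbitrary side information $Y$, we have $\mathbb E[1/p(B|Y)]\le|\mathcal B|$, so Chernoff bounds apply to both tails of $-\log p(B|Y)$. Fix a realization of the seeds, bins and hashes for which the sum of all these errors is exponentially small. The code is now deterministic.

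Each computed key $K$ is within an exponentially small distance $\zeta$ of a uniform key independent of the third user's view. With $h_2$ the binary entropy function, it follows that
\[
\log|\mathcal K|-H(K|F,X_m^n)\le\zeta\log|\mathcal K|+h_2(\zeta)\to0 .
\]
This proves achievability. The set of achievable six-tuples is closed by definition and convex by time sharing.

\subsection*{Proof of Corollary \ref{col:SP}}
Take $\rho_i=0$ and $b_{ij}=w_{ij}+\alpha_{ij}$. Since $I(S_{ij},S_{mj};X|X_j)=w_{ij}+w_{mj}+\mathbf I_j$, conditions \eqref{eq:rho}--\eqref{eq:pub} hold. Let $\bar r_{ij}$ be the expression inside the brackets in $\mathbf r_{ij}$, and put $z_{ij}=\bar r_{ij}-\alpha_{ij}$. The four choices of $\cT$ in \eqref{eq:key} give
\[
0,\qquad z_{ij}-\mathbf I_{ij},\qquad z_{ji}-\mathbf I_{ij},\qquad z_{ij}+z_{ji}-\mathbf I_{ij}.
\]
Their maximum is at least $[z_{ij}]^++[z_{ji}]^+-\mathbf I_{ij}$, which is at least the right side of \eqref{eq:SP1}.

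\section*{Appendix B}
\subsection*{Proof of Theorem \ref{th:out}}
Generate $J^n$ memorylessly from $X^n$. For a message $f$ and any $A,B,C$ with $I(A;B|C)<\infty$,
\begin{align}
I(A;B|C,f)-I(A;B|C)&=H(f|A,C)+H(f|B,C)-H(f|A,B,C)-H(f|C)\label{eq:inc}\\
&\le\min\{H(f|A,C),H(f|B,C)\}.\nonumber
\end{align}
Apply this to the messages one at a time. Each message is determined by its sender's view and the earlier messages. With $E=(J^n,F)$, we obtain
\begin{equation}\label{eq:mono}
\begin{aligned}
I(Y_i;Y_j|Y_m,F)&\le nc_{ij},\\
I(Y_i;Y_j|E)&\le nI(X_i;X_j|J)+H(F_m),\\
I(Y_i;Y_j,Y_m|E)&\le nI(X_i;X_j,X_m|J).
\end{aligned}
\end{equation}
Next let $\Phi(C)=I(Y_i;Y_j|C)+I(Y_i,Y_j;Y_m|C)$. By \eqref{eq:inc},
\[
\Phi(C,f)-\Phi(C)\le\sum_{l=1}^3H(f|Y_l,C)-2H(f|C).
\]
When $C$ contains the earlier messages, one term of the sum vanishes and the right side is nonpositive. Thus $\Phi(E)\le\Phi(J^n)$, which is $n$ times the right side of \eqref{eq:o3}.

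Take a sequence of protocols with $\varepsilon\to0$. By Fano's inequality, $H(K_{ij}|Y_i,F)$ and $H(K_{ij}|Y_j,F)$ are $o(n)$. By secrecy, $H(K_{ij}|Y_m,F)\ge nR_{ij}-o(n)$. With the first line of \eqref{eq:mono}, this gives $R_{ij}\le c_{ij}$.

We also have $I(K_{ij};J^n|Y_m,F)\le I(Y_i,Y_j;J^n|Y_m)=n\delta_m$. User $m$ can compute the other two keys, so
\[
H(K_{ij}|E,K_{im},K_{jm})\ge H(K_{ij}|E,Y_m)-o(n)\ge n\tilde R_{ij}-o(n).
\]
By the chain rule, any set of keys has entropy given $E$ at least $n$ times the sum of the corresponding $\tilde R_{ij}$, up to $o(n)$. In the other direction, Fano's inequality gives, up to $o(n)$,
\begin{align*}
H(K_{ij}|E)&\le I(Y_i;Y_j|E),\\
H(K_{ij},K_{im}|E)&\le I(Y_i;Y_j,Y_m|E),\\
H(K_{12},K_{13},K_{23}|E)&\le H(K_{ij}|E)+H(K_{im},K_{jm}|E)\le\Phi(E).
\end{align*}
Dividing by $n$ yields \eqref{eq:o1}--\eqref{eq:o3}.

\subsection*{Proof of Corollary \ref{col:P}}
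The Markov chain gives $\delta_i=0$ and $I(X_j;X_m|X_i,J)=c_{jm}$. It also gives
\[
I(X_i;X_j|J)=I(X_i;X_j)-I(X_i;J)+\delta_j .
\]
Hence $\tau(J)=I(X_i;J)-\delta_j-\delta_m+c_{ij}-I(X_i;X_j)$. The difference $c_{ij}-I(X_i;X_j)$ is the same for all three pairs, which proves the symmetry. Now \eqref{eq:o1}, \eqref{eq:o2} for the two keys of user $j$, and \eqref{eq:o3} become
\begin{align}
R_{ij}&\le c_{ij}-\tau(J)+R_m,\nonumber\\
R_{ij}+R_{jm}&\le c_{ij}+c_{jm}-\tau(J),\nonumber\\
R_{12}+R_{13}+R_{23}&\le c_{12}+c_{13}+c_{23}-2\tau(J).\label{eq:sumJ}
\end{align}
As the ordering varies, these inequalities and $R_{ij}\le c_{ij}$ imply all of \eqref{eq:P}.

\section*{Appendix C}
\subsection*{Proof of Theorem \ref{th:group}}
\emph{Parts shared by two users.} All users subtract a fixed representative of the coset $G$. We may thus take $Z$ to be uniform on $N_1+N_2+N_3$ and independent of $G$. Write $Z=Z_1+Z_2+Z_3$, where the $Z_i$ are independent and uniform on $N_i$. Put $N_i'=N_i\cap(N_j+N_m)$.

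Users $i$ and $j$ both know $W_{ij}=Z\bmod(N_i+N_j)$, which is in bijection with $Z_m\bmod N_m'$. Moreover,
\begin{equation}\label{eq:W}
H(W_{ij})=\log|N_m/N_m'|=I(X_i;X_j|G).
\end{equation}
Let $s_m(W_{ij})\in N_m$ be a fixed representative of $Z_m\bmod N_m'$, and put $Z'=Z-s_1-s_2-s_3$. Then $G,W_{12},W_{13},W_{23},Z'$ are independent, and $Z'$ is uniform on $N'=N_1'+N_2'+N_3'$.

If $n_m=n_i+n_j$ with each $n_l\in N_l$, then $n_i\in N_i'$ and $n_j\in N_j'$. Hence $N'=N_i'+N_j'$ for every pair, and so $N_i\cap N'=N_i'$. User $i$ knows $s_j$ and $s_m$, while $s_i\in N_i$. Its observation is therefore equivalent to
\begin{equation}\label{eq:view}
(G,\ W_{ij},\ W_{im},\ Z'\bmod N_i').
\end{equation}

\emph{The three-way relation.} Put $H_i=N_i'+(N_j\cap N_m)\subseteq N'$. User $i$ knows $T_i=Z'\bmod H_i$. Since $H_i+N_m'=N'$, the variable $T_i$ is independent of $Z'\bmod N_m'$, and hence of $T_m$.

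We claim that $H_1\cap H_2\subseteq H_3$. Suppose that $n_1+a=n_2+a'$, with $n_l\in N_l'$, $a\in N_2\cap N_3$ and $a'\in N_1\cap N_3$. Then $n_1-a'=n_2-a\in N_1\cap N_2$ and $a+a'\in N_3'$. Thus $n_1+a\in H_3$, as claimed.

By symmetry, any two of $T_1,T_2,T_3$ determine the third. They are pairwise independent, so they have a common entropy $\tau_0$. Using $N_3'\cap H_1=(N_1\cap N_3)+(N_2\cap N_3)$, we find
\[
\tau_0=\log|N'/H_1|=\log\frac{|N_3'|}{|(N_1\cap N_3)+(N_2\cap N_3)|}.
\]
Counting cosets gives
\[
c_{12}=\log\frac{|N_3|\,|N_1\cap N_2\cap N_3|}{|N_1\cap N_3|\,|N_2\cap N_3|}=\log\frac{|N_3|}{|(N_1\cap N_3)+(N_2\cap N_3)|}=H(W_{12})+\tau_0 .
\]
The same holds for the other pairs. By \eqref{eq:W}, $\tau_0=\tau=c_{ij}-I(X_i;X_j|G)$ for every pair.

\emph{The region.} Corollary \ref{col:P} with $J=G$ gives $\cC_{\rm int}\subseteq\cP(\tau)$.

By \eqref{eq:view}, the $W_{ij}$ are perfect keys of rates $c_{ij}-\tau$ that need no discussion. Suppose that user $m$ announces $T_m$, at rate $\tau$. Then user $j$ learns $T_i$, and $(W_{ij},T_i)$ is a key of rate $c_{ij}$ independent of $X_m$. The other two keys remain secret, because $T_m$ is a function of $Z'$. This is Theorem \ref{th:in} with $U_m=T_m$, $S_{ij}=(W_{ij},T_i)$, $S_{im}=W_{im}$ and $S_{jm}=W_{jm}$.

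Given a point of $\cP(\tau)$, take the $u_m$ from \eqref{eq:u}. If $\tau=0$, no discussion is needed. Otherwise, the users announce on disjoint sets of samples, user $m$ on a fraction $u_m/\tau$. This achieves the point.

\section*{Appendix D}
\subsection*{Proof of Theorem \ref{th:gap}}
Assume that $X$ is centered. Let $\Sigma_{i|j}$ and $\Sigma_{i|jm}$ be the error covariances of the best linear estimates of $X_i$ from $X_j$ and from $(X_j,X_m)$. Define
\begin{equation}\label{eq:xi}
\xi_i=\frac12\log\frac{\det\Sigma_{i|j}\,\det\Sigma_{i|m}}{\det(\Sigma_{i|j}+\Sigma_{i|m})\,\det\Sigma_{i|jm}} .
\end{equation}

\subsubsection*{1) Geometry}
Split $\Sigma^{-1/2}=[L_1\ L_2\ L_3]$ into block columns, and put $Z_i=L_iX_i$. Then $Z=Z_1+Z_2+Z_3$ has identity covariance, and the ranges $\cV_i$ of the $L_i$ form a direct sum. Let $\Pi_i$ be the orthogonal projection onto $\cV_i$, and put
\[
Q_i=I-\Pi_i,\qquad M=Q_1+Q_2+Q_3\succ0 .
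\]
Since $\sum_i\Pi_i=\Sigma^{-1/2}\Theta_0^{-1}\Sigma^{-1/2}$, the eigenvalues $\mu_1\le\mu_2\le\cdots$ of $M$ are the numbers $3-\lambda_l$. If exactly $k$ of them are less than $1$, then $\tau=-\frac12\sum_{l\le k}\log\mu_l$.

Let $M_i$ be the restriction of the quadratic form $M$ to $\cV_i$. Then $M_i\preceq2I$. We extend $M_i^{-1}$ by zero on $\cV_i^\perp$.

If $X$ is Gaussian, the density of $(Z_1,Z_2,Z_3)$ is proportional to $\exp(-|z_1+z_2+z_3|^2/2)$. Integrating out $z_j$ shows that $Z_i$ given $X_m$ has precision form $|Q_jy|^2$, for $y\in\cV_i$. Given $(X_j,X_m)$, its precision form is $|y|^2$. Thus, when $X_i$ is expressed in orthonormal coordinates on $\cV_i$,
\begin{equation}\label{eq:Mi}
\Sigma_{i|jm}=I,\qquad\Sigma_{i|j}^{-1}+\Sigma_{i|m}^{-1}=M_i,\qquad\xi_i=-\tfrac12\log\det M_i .
\end{equation}
These identities involve only $\Sigma$, so they hold for every $X$.

\begin{lemma}\label{lem:geo}
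For each $i$ we have $k\le d_i$, $\ \tau-\frac32d\le\xi_i\le\tau$, and $M_i^{-1}+I\succeq\frac14M^{-1}$.
\end{lemma}
\begin{IEEEproof}
For any $v$, put $y=\Pi_iv$ and $w=Q_iv$. Then
\[
|Q_jy|^2\le(|Q_jv|+|w|)^2\le3|Q_jv|^2+\tfrac32|w|^2,
\]
and the same holds with $m$ in place of $j$. Adding gives
\begin{equation}\label{eq:star}
y^TMy+|w|^2\le4\,v^TMv .
\end{equation}
For any $u$ it follows that
\[
u^T(M_i^{-1}+I)u\ge(2u^Ty-y^TMy)+(2u^Tw-|w|^2)\ge2u^Tv-4v^TMv .
\]
The choice $v=\frac14M^{-1}u$ proves the last claim.

On the span of the first $l$ eigenvectors of $M$, we have $|w|^2\le v^TMv\le\mu_l|v|^2$, so $|y|^2\ge(1-\mu_l)|v|^2$. For $l=k$, this shows that $\Pi_i$ is injective on that span. Hence $k\le d_i$.

Let $\nu_1\le\dots\le\nu_{d_i}\le2$ be the eigenvalues of $M_i$. Interlacing gives $\nu_l\ge\mu_l$, and so $\xi_i\le\tau$. If $\mu_l\le\frac14$, then \eqref{eq:star} and the min--max principle give $\nu_l\le4\mu_l/(1-\mu_l)\le8\mu_l$. If $\mu_l>\frac14$, then $\nu_l\le2\le8\min\{\mu_l,1\}$. Thus $\nu_l\le8\min\{\mu_l,1\}$ for every $l\le d_i$. Since $k\le d_i$, this gives $\xi_i\ge\tau-\frac32d_i$.
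\end{IEEEproof}

\subsubsection*{2) Two entropy estimates}
Let $\mathsf P$ be the joint law of $X$ and some independent centered Gaussian noises. Let $\mathsf Q$ be the same law with $X$ replaced by a Gaussian vector of covariance $\Sigma$. Suppose that $A$ and $B$ are functions of these variables and that $A$ has conditional density $q(a|b)$ under $\mathsf Q$. Then, under $\mathsf P$,
\begin{equation}\label{eq:transfer}
0\le-\mathbb E\log q(A|B)-h(A|B)\le\Delta .
\end{equation}
Indeed, the middle expression is a conditional relative entropy, which is at most $D(\mathsf P\|\mathsf Q)=\Delta$. If $A$ and $B$ are linear functions, then $\log q$ is quadratic. In that case $h(A|B)$ is at most its Gaussian value and at least that value minus $\Delta$.

Second, the density $f$ of a Gaussian variable of variance $v$, reduced modulo $a>0$, satisfies
\begin{equation}\label{eq:wrap}
f\le\frac{2^{1/8}}{\min\{a,\sqrt{2\pi v}\}} .
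\end{equation}
To see this, take the mean to be zero. The Fourier coefficients of $f$ are positive, so its maximum is
\[
f(0)=\frac1{\sqrt{2\pi v}}\sum_{r\in\mathbb Z}e^{-r^2a^2/(2v)}=\frac1a\sum_{r\in\mathbb Z}e^{-2\pi^2r^2v/a^2}.
\]
Use the first form if $a\ge\sqrt{2\pi v}$ and the second otherwise. In either case the sum is at most $\sum_re^{-\pi r^2}<1.09<2^{1/8}$.

\subsubsection*{3) Converse}
Let $J$ be $X_i$ plus independent Gaussian noise of covariance $\Gamma=\frac12(\Sigma_{i|j}+\Sigma_{i|m})$. Expanding \eqref{eq:tauJ} gives
\[
\tau(J)=h(X_i|X_j)+h(X_i|X_m)-h(X_i|X_j,X_m)-h(X_i|J)-\delta_j-\delta_m .
\]
By \eqref{eq:transfer} and the concavity of $\log\det$,
\[
\delta_j+\delta_m\le\frac12\log\frac{\det(\Sigma_{i|j}+\Gamma)\det(\Sigma_{i|m}+\Gamma)}{(\det\Gamma)^2}\le d_i .
\]
Also $h(X_i|J)\le\frac12\log\det(2\pi e\Gamma)$. Apply \eqref{eq:transfer} to the first three entropies, and then Lemma \ref{lem:geo}. This yields
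\begin{equation}\label{eq:tauJlow}
\tau(J)\ge\xi_i-\tfrac12d_i-2\Delta\ge\tau-2d-2\Delta .
\end{equation}
Part (a) follows from Corollary \ref{col:P}.

\subsubsection*{4) The descriptions}
Choose $s\ge1$ so that $\eta:=\frac d2\log(1+1/s)$ equals $R_0/2$. Let $A_{ij}$ be $X_i$ plus Gaussian noise of covariance $s\Sigma_{i|j}$. All the added noises are independent of each other and of $X$. By \eqref{eq:transfer},
\begin{equation}\label{eq:A1}
I(A_{ij};X|X_j)\le\eta .
\end{equation}
The same estimate gives $c_{ij}\le\frac12\log(\det\Sigma_{i|m}/\det\Sigma_{i|jm})+\Delta$. Using $s\ge1$, \eqref{eq:xi} and $\xi_i\le\tau$, we get
\begin{equation}\label{eq:A2}
I(A_{ij};X|X_m)\ge\frac12\log\frac{\det(\Sigma_{i|m}+s\Sigma_{i|j})}{\det(s\Sigma_{i|j})}-\Delta\ge c_{ij}-\tau-\frac d2\log s-2\Delta .
\end{equation}

Let the rows of $B$ be orthonormal eigenvectors of $M$ for $\mu_1,\dots,\mu_k$. Define the lattice
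\[
\Lambda=\prod_{l\le k}a_l\mathbb Z,\qquad a_l=\sqrt{\pi/(2\mu_l)} .
\]
The logarithm of its cell volume is $L=\tau+\frac k2\log\frac\pi2$. When user 3 is the helper, we use
\[
V=(BZ_3+N)\bmod\Lambda,\qquad V'=(BZ_1+N')\bmod\Lambda,
\]
where $N\sim\mathcal N(0,I_k)$ and $N'\sim\mathcal N(0,2sI_k)$. If $k=0$, both are constants. We need three properties.

First, $V$ costs about $\tau$ bits. Each $a_l$ is at least $\sqrt{\pi/2}$, so \eqref{eq:wrap} gives $h(V|X)\ge\frac k2\log\frac\pi2-\frac k8$. Therefore
\begin{equation}\label{eq:V1}
I(V;X)\le\tau+d/8 .
\end{equation}

Second, the residues are nearly uniform under the conditionings that matter for secrecy. Under $\mathsf Q$, the covariance of $X_i$ given $(X_m,A_{ij})$ is $(\Sigma_{i|m}^{-1}+s^{-1}\Sigma_{i|j}^{-1})^{-1}$. By \eqref{eq:Mi}, the conditional covariance of $Z_i$ is thus at least $M_i^{-1}$. By Lemma \ref{lem:geo}, that of $BZ_i$ plus its noise is at least
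\[
B(M_i^{-1}+I)B^T\succeq\operatorname{diag}\big(1/(4\mu_l)\big).
\]
This vector is therefore conditionally the sum of a Gaussian with this diagonal covariance and an independent vector. By \eqref{eq:wrap}, its conditional density modulo $\Lambda$ is at most $2^{k/8-L}$. Then \eqref{eq:transfer} gives
\begin{equation}\label{eq:V2}
\min\{h(V|X_2,A_{31}),\ h(V|X_1,A_{32}),\ h(V'|X_3,A_{12})\}\ge L-d/8-\Delta .
\end{equation}

Third, $V'$ is cheap to describe to user 2 once $V$ is known. We have
\[
V'+V+BZ_2=BZ+N+N'\pmod\Lambda .
\]
The vector $BZ+N$ has covariance $2I_k$, and $(X_2,V)$ is a function of $(X,N)$. Hence
\begin{equation}\label{eq:V3}
I(V';X|X_2,V)\le I(BZ+N+N';X,N)\le\tfrac k2\log(1+1/s)\le\eta .
\end{equation}

\subsubsection*{5) The rates with user 3 as helper}
In Theorem \ref{th:in}, take
\[
U_3=V,\qquad S_{12}=(A_{12},V'),\qquad S_{31}=A_{31},\qquad S_{32}=A_{32},
\]
and let the other descriptions be constant, with zero rates. The descriptions are independent given $X$. So the last term of \eqref{eq:pub} vanishes, and conditioning on other descriptions cannot increase the information that one of them has about $X$. Moreover, the term of \eqref{eq:key} with $\cT=\{ij\}$ equals
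\[
k_{ij}=I(S_{ij};X|X_m,U,S_{\cT^c})-b_{ij}.
\]
Set
\[
\rho_3=I(V;X),\quad b_{31}=I(A_{31};X|X_1,V),\quad b_{32}=I(A_{32};X|X_2,V),\quad b_{12}=I(S_{12};X|X_2,V,A_{32}).
\]
These rates satisfy \eqref{eq:rho} and \eqref{eq:b}.

Theorem \ref{th:in} requires finite-valued descriptions, so quantize each one by refining finite partitions that generate the Borel sets. This preserves independence given $X$. Each quantity above is a sum or difference of finite terms $I(S;X)$ or $I(S;X|X_l)$, where $S$ is a tuple of descriptions. These terms converge under refinement. Since the achievable set is closed, we may evaluate the rates without quantization.

By \eqref{eq:A1}, \eqref{eq:V1} and \eqref{eq:V3},
\[
\rho_3\le\tau+d/8,\qquad b_{31},b_{32}\le\eta,\qquad b_{12}\le2\eta .
\]
So users 1 and 2 need public rate at most $R_0$, and user 3 needs at most $R_0+\tau+d/8$. Put
\[
\beta=d\log s+R_0+2.35d+3\Delta .
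\]

For the key of users 1 and 2, the chain rule gives
\[
k_{12}=I(A_{12};X|X_3)+h(V'|X_3,A_{12})-h(V'|X)-b_{12}.
\]
We have $h(V'|X)\le\frac k2\log(4\pi es)$, so $L-h(V'|X)\ge\tau-\frac d2\log(8es)$. Since $\frac18+\frac12\log(8e)<2.35$, the bounds \eqref{eq:A2} and \eqref{eq:V2} give $k_{12}\ge c_{12}-\beta$.

For the key of users 1 and 3, the chain rule gives
\[
k_{31}=I(A_{31};X|X_2)-I(A_{31};V|X_2)-I(A_{31};S_{12},A_{32}|X_2,V)-b_{31}.
\]
The second information is at most $d/8+\Delta$, by \eqref{eq:V2} and $h(V|X_2)\le L$. The third is at most $I(X;S_{12},A_{32}|X_2,V)=b_{12}+b_{32}\le3\eta$. With \eqref{eq:A2} and $4\eta\le R_0+d$, we get $k_{31}\ge c_{13}-\tau-\beta$.

For the key of users 2 and 3, the description $S_{12}$ is irrelevant once $X_1$ is given. Hence
\[
k_{32}=I(A_{32};X|X_1)-I(A_{32};V|X_1)-I(A_{32};A_{31}|X_1,V)-b_{32}.
\]
The third information is now at most $b_{31}\le\eta$, and the same estimates give $k_{32}\ge c_{23}-\tau-\beta$.

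By symmetry, any user can be the helper. There is also a scheme with no helper, obtained by deleting $V$ and $V'$. By \eqref{eq:A1} and \eqref{eq:A2}, it has public rates at most $R_0$ and key rates at least
\[
c_{ij}-\tau-\tfrac d2\log s-2\Delta-3\eta\ge c_{ij}-\tau-\beta .
\]
In all four schemes, a key whose lower bound is negative can be given rate zero by taking $\cT=\emptyset$.

\subsubsection*{6) Time sharing}
Let user $m$ be the helper on a fraction
\[
t_m=\frac{[u_m-R_0]^+}{\tau+d/8}
\]
of the samples. These fractions add up to at most $1$, and we use no helper on the remaining samples. The public rate of user $m$ is at most $R_0+[u_m-R_0]^+\le R_m$. The key of users $i$ and $j$ has rate at least
\[
c_{ij}-\tau+t_m\tau-\beta\ge c_{ij}-\tau+u_m-(\beta+R_0+d/8).
\]
Put $x=R_0/d\in(0,1]$, so that $s=1/(2^x-1)$. The function $x4^x/(2^x-1)=2^x\cdot x/(1-2^{-x})$ is increasing and equals $4$ at $x=1$. Therefore
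\[
\beta+R_0+\frac d8=d\log\frac{4^x}{2^x-1}+2.475d+3\Delta\le4.5d+3\Delta+d\log\frac d{R_0}.
\]
This proves (b).

Finally, take a point of $\cP(\tau')$ with $\tau'=\tau-2d-2\Delta$. Its numbers $u_m$ from \eqref{eq:u} add up to at most $[\tau']^+\le\tau$. Applying (b) to them gives \eqref{eq:gamma}.

\section*{Appendix E}
\subsection*{Proof of Theorem \ref{th:loc}}
All $O(1)$ terms below are two-sided and uniform in $\sigma\in(0,1]$.

We first check that $h(\phi_1,\phi_2)$ is finite. Given the positions of users 1 and 2, the map from the position of user 3 to $(\phi_1,\phi_2)$ is two-to-one almost everywhere. Its Jacobian has modulus $2\mathcal A/(D_{13}D_{23})^2$, where $\mathcal A$ is the area of the triangle. For Gaussian vertices, $\log\mathcal A$ and $\log D_{ij}$ are integrable. The change of variables formula thus gives $h(\phi_1,\phi_2)>-\infty$. Since the angles add up to $\pi$, every pair of them has this same entropy.

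Adding independent noise cannot decrease differential entropy, and the distance noises have fixed variances. So $h(X_i,X_j)$ is bounded below. All coordinates have bounded variances, so $h(X_i,X_j)$ and $h(X_i)$ are bounded above. Together with $h(X_i)\ge h(X_i,X_j)-h(X_j)$, this shows that both are $O(1)$.

The third measured angle has entropy at least $h(N_3)$ given all the other coordinates. The other eight coordinates have entropy bounded below, by the preceding argument. Hence $h(X)\ge\log\sigma+O(1)$.

For an upper bound, replace the third measured angle by the sum of all three. This linear map has determinant $1$, and the sum has variance $3\sigma^2$. Hadamard's inequality gives $\frac12\log\det\Sigma\le\log\sigma+O(1)$. Since $\Delta=\frac12\log\det(2\pi e\Sigma)-h(X)\ge0$, we conclude that
\[
\Delta=O(1),\qquad h(X)=\log\sigma+O(1),\qquad c_{ij}=\log(1/\sigma)+O(1).
\]

By \eqref{eq:transfer}, $\log\det\Sigma_{i|j}=O(1)$ and $\frac12\log\det\Sigma_{i|jm}=\log\sigma+O(1)$. The matrix $\Sigma_{i|j}+\Sigma_{i|m}$ has bounded entries and dominates $\Sigma_{i|j}$, so its log-determinant is also $O(1)$. Then \eqref{eq:xi} and Lemma \ref{lem:geo} give $|\tau-\log(1/\sigma)|\le\kappa'$ for a constant $\kappa'$.

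Apply Theorem \ref{th:gap} with $d=R_0=3$. Part (a) gives the outer bound. Part (b) with $u_m=[R_{ij}-\kappa']^+$ gives the inner bound.

\end{document}
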